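# Estimation of tail parameters from tail-dependent batches with unknown size-dependent losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** When observations from a Pareto-type distribution are lost with a probability that depends on their size in an unknown way, an independent sample does not identify the extreme value index. We show that the index can be recovered if the data come in independent batches of bounded size, extremes within a batch are tail dependent, and values are lost independently given their sizes. Lost values need leave no trace, losses may occur at every level, and the recording probability may tend to zero. This probability must vary by at most a bounded factor over the range of data used. Either it is non-increasing, or the tail dependence structure has a density of bounded variation. A concave pseudo-likelihood compares pairs within batches with pairs across batches. Under second-order conditions we obtain a finite-sample error bound, asymptotic normality when the variance does not degenerate, and the minimax rate. A data-driven threshold attains this rate up to a logarithmic factor. If one dependence constant is known, the number of missing extremes and extreme quantiles can be estimated as well.

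**Keywords and phrases:** Extreme value index, missing not at random, tail dependence, capture–recapture, minimax rate.

**Contents**

1. Introduction
2. Estimation of γ and the number of missing extremes under size-dependent losses
3. Examples
4. Conclusion

A. Proof of Theorems

## 1. Introduction

Inference on rare events rests on the largest observations, which are often the ones most likely to be lost. We work with Pareto-type distributions,

$$\bar F(x)=x^{-1/\gamma}\ell(x), \tag{1.1}$$

where $\ell$ is slowly varying and $\gamma>0$ is the extreme value index. We write $\alpha=1/\gamma$.

Zou, Davis and Samorodnitsky [19], Xu, Davis and Samorodnitsky [18] and Beirlant, Bladt, Maribe and Verster [3] estimate $\gamma$ together with an unknown number of deleted top order statistics. Truncated Pareto models [1, 4] are closely related, and trimmed and layered Hill estimators [5, 12] are designed to withstand damage at the top of a sample. All these methods draw on a part of the tail that is complete.

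The application behind [3] offers no such guarantee. In diamond mining large stones are under-recovered [17], but the lost stones need not be the largest ones. For losses spread over the top of the sample, [3] propose a graphical method which supposes that the losses stop at some rank, and they leave its theory open. A natural model is that a value $x$ is recorded with an unknown probability $\pi(x)$, which may be less than one at every level. With independent observations this problem has no solution. A Pareto sample with index $\alpha$, recorded with probability $\pi(x)=x^{-\kappa}$, is a complete Pareto sample with index $\alpha+\kappa$. Methods for randomly truncated data [9] avoid the difficulty because the truncating variables are observed.

We show that clustering of extremes removes this obstacle. Suppose that the values come in batches, such as the stones from one site, the claims from one event or the readings of several gauges in one storm. A large value is recorded with probability about $\pi$, and two large values from one batch with probability about $\pi^2$. Under tail dependence, large values and large pairs obey the same power law before the losses. The two recorded frequencies therefore separate the tail from the loss mechanism.

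Our results concern independent batches of bounded size with conditionally independent losses. We assume that $\pi$ varies by at most a bounded factor over the window of data used. In addition, either $\pi$ is non-increasing there, or the limiting law of the log-ratio of two large values in a batch has a density of bounded variation. In the second case $\pi$ needs no continuity or monotonicity. The findings are as follows.

- Under tail dependence, $\gamma$ can be estimated without modelling or estimating $\pi$. With negligible bias and non-degenerate variance, the studentized estimator is asymptotically normal (Theorems 1 and 2).
- Suppose that the tail approximations have relative error $O(x^{-\rho})$, that $\pi(x)$ is at least of order $x^{-\kappa}$ and that $\alpha\le\alpha_0$. Then the minimax rate is $n^{-\rho/(\alpha_0+2\kappa+2\rho)}$ for $n$ tail-dependent batches (Theorem 4). For $\kappa=0$ this is the complete-data rate of Hall and Welsh [11]. Not knowing the exponents costs at most a logarithmic factor (Theorem 6).
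- If the mean number of batch-mates of comparable size is known, the number of missing extremes and extreme quantiles can also be estimated (Theorem 3).
- Without tail dependence the method estimates a lower bound for $\alpha$, and this bound cannot be improved (Proposition 5).

Several ingredients come from other areas. The pair correlation of a point process is invariant under independent thinning [2], and it can be estimated by normalizing pair counts displacement by displacement [16]. Comparing single and double captures is the basis of capture–recapture estimation [6]. That a correlated variable can identify value-dependent missingness is known from [8] and from the self-censoring model of Li et al. [15]. The latter work uses observed missingness patterns, recording probabilities bounded away from zero and a completeness condition, with parametric working models for estimation. Here regular variation takes the place of these assumptions. We know of no earlier estimator of $\gamma$ that allows unknown and unrecorded losses throughout the tail.

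Section 2 presents the estimators and their properties. Section 3 verifies the assumptions in examples, and Section 4 concludes. All proofs are in Appendix A.

## 2. Estimation of γ and the number of missing extremes under size-dependent losses

### 2.1. A pseudo-likelihood free of the recording probability

Consider $n$ independent and identically distributed batches, each containing at most $d$ positive values. Given the values, each value $x$ is recorded with probability $\pi(x)$, independently of the others. We see the recorded values and know which of them share a batch. The measurable function $\pi$, the batch sizes and $n$ are unknown. Both $\pi$ and the law of a batch may depend on $n$.

The idea can be seen graphically. Take a size class $[x,cx)$ with $c>1$ fixed. Let $n_1(x)$ count its recorded values and $n_2(x)$ its recorded pairs from a common batch. Under tail dependence these counts are of order $nx^{-\alpha}\pi(x)$ and $nx^{-\alpha}\pi(x)^2$. A plot of $\log\{n_1(x)^2/n_2(x)\}$ against $\log x$ thus has overall slope $-\alpha$. However, $\pi$ cancels only up to bounded factors. To cancel it exactly, we compare pairs that have the same ratio.

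Fix $L>0$ and a threshold $t$, and put $\pi_t(u)=\pi(te^u)$. Describe a value $x$ by $u=\log(x/t)$ and an unordered pair with values $x\le x'$ by

$$s=\log(x/t),\qquad w=\log(x'/x).$$

We use only pairs with $(s,w)\in\mathcal R=[0,L)^2$, so only values in the window $[t,te^{2L}]$ matter. Let $\lambda(u)$ be the intensity of the values and $\Lambda$ the intensity measure on $\mathcal R$ of the pairs within batches. Both refer to all $n$ batches before the losses. The tail approximations are

$$\lambda(u)\approx K_1e^{-\alpha u},\qquad \Lambda(ds,dw)\approx\Lambda_0(ds,dw):=K_2e^{-\alpha s/\eta}\,ds\,G(dw). \tag{2.1}$$

Here $G$ is a probability measure on $[0,L)$, and $\eta\in[1/2,1]$ is the coefficient of Ledford and Tawn [13]. Tail dependence gives $\eta=1$.

Call a pair of recorded values in $\mathcal R$ *linked* if both come from one batch, and *unlinked* otherwise. By (2.1), the two kinds have approximate intensities

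$$K_2e^{-\alpha s/\eta}\pi_t(s)\pi_t(s+w)\,ds\,G(dw)\quad\text{and}\quad K_1^2e^{-2\alpha s-\alpha w}\pi_t(s)\pi_t(s+w)\,ds\,dw .$$

Given $w$, the law of $s$ among linked pairs is therefore its law among unlinked pairs, tilted by $e^{\theta s}$, where

$$\theta=\alpha(2-1/\eta). \tag{2.2}$$

The tilt involves neither $\pi$ nor $G$. Under tail dependence, $\theta=1/\gamma$.

Choose an integer $J$ and put $\delta=L/J$, $\Delta_j=[(j-1)\delta,j\delta)$ and $S_j=[0,L)\times\Delta_j$. In a sum over pairs, $j$ denotes the stratum containing the pair. Let $N_j$ be the number of linked pairs in $S_j$, and define

$$\hat A_j(a)=\sum_{\text{unlinked in }S_j}e^{as},\qquad l(a)=a\sum_{\text{linked}}s-\sum_{j=1}^JN_j\log\hat A_j(a). \tag{2.3}$$

This has the form of a log partial likelihood [7]. Let $\hat s_j(a)$ and $\hat v_j(a)$ be the mean and variance of $s$ over the unlinked pairs in $S_j$, weighted by $e^{as}$. Then

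$$l'(a)=\sum_{\text{linked}}\{s-\hat s_j(a)\},\qquad l''(a)=-\sum_jN_j\hat v_j(a),$$

so $l$ is concave. We let $\hat\theta$ be its maximizer and $\hat\gamma=1/\hat\theta$. If $l$ is undefined or has no unique maximizer, we set $\hat\theta=1$.

### 2.2. Asymptotic results

In the following conditions, $b$ measures the error in (2.1) and $H\ge1$ is a fixed constant.

**(A1)** $1/H\le\alpha\le H$, and $|\lambda(u)/(K_1e^{-\alpha u})-1|\le b$ for $0\le u\le2L$.

**(A2)** For some $\bar\pi\in(0,1]$, we have $\bar\pi/H\le\pi_t(u)\le\bar\pi$ for $0\le u\le 2L$.

**(A3)** $0<K_2\le HK_1$, and at least one of the following holds.

- **(S)** $G$ has a density with total variation at most $H$, and $|\Lambda-\Lambda_0|(\mathcal R)\le bK_2$.
- **(M)** $\pi_t$ is non-increasing on $[0,2L]$. For all $u_1,u_2$ and all 1-Lipschitz $\psi$ with $|\psi|\le1$,
$$\Big|\int_{\mathcal R}\psi(s,w)\,1\{s\le u_1,\ s+w\le u_2\}\,d(\Lambda-\Lambda_0)\Big|\le bK_2 .$$

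The level $\bar\pi$ may tend to zero. Under (M), $G$ is arbitrary and may have atoms. Data outside the window may be deleted in any manner, for instance by removing top order statistics as in [3].

The effective sample size is

$$k=K_2\bar\pi^2,$$

which is the order of the expected number of linked pairs.

**Theorem 1.** *Assume (A1)–(A3). There are constants $c,C>0$, depending only on $d,H,L$, such that for every $z\ge1$ with $b+J^{-1}+zk^{-1/2}\le c$,*

$$P\Big\{|\hat\theta-\theta|>C\Big(b+\frac1J+\frac z{\sqrt k}\Big)\Big\}\le C\Big(\frac1{z^2}+\frac Jk\Big).$$

With $J$ of order $\sqrt k$ the error is of order $b+k^{-1/2}$. Losses reduce the effective sample size, but they add no bias term of their own.

To estimate the variance, define for batch $i$

$$\hat T_i=\sum_{\text{linked, in batch }i}\{s-\hat s_j(\hat\theta)\}-\sum_{\text{unlinked, one value in batch }i}\frac{N_j\{s-\hat s_j(\hat\theta)\}e^{\hat\theta s}}{\hat A_j(\hat\theta)} .$$

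Put $\hat I=-l''(\hat\theta)$ and $\hat\sigma^2=\hat I^{-2}\sum_i\hat T_i^2$. Batches without recorded values contribute zero, so $n$ is not needed.

**Theorem 2.** *Assume (A1)–(A3) with $d,H,L$ fixed. Let $k\to\infty$, $\sqrt k\,b\to0$, $\sqrt k/J\to0$ and $J/k\to0$. Then there are numbers $\sigma_n^2=O(1/k)$ with $k(\hat\sigma^2-\sigma_n^2)\to0$ in probability. If $\liminf k\sigma_n^2>0$, then*

$$(\hat\theta-\theta)/\hat\sigma\to_d\mathcal N(0,1).$$

*The condition $\liminf k\sigma_n^2>0$ holds whenever $\limsup\bar\pi<1$. If $\bar\pi\to0$, then also $\hat I^{1/2}(\hat\theta-\theta)\to_d\mathcal N(0,1)$.*

For $\eta=1$ the delta method gives confidence intervals for $\gamma$, with standard error $\hat\gamma^2\hat\sigma$. For $\eta<1$ we have $\theta<\alpha$. Wrongly assuming tail dependence thus overstates the heaviness of the tail.

### 2.3. The number of missing extremes and extreme quantiles

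Let $\eta=1$, and let $M(x)$ be the expected number of values above $x$ before the losses. The data cannot determine the level of $M$ without a normalization, since losses at a constant rate can be absorbed into the law of the batch. We use

$$\chi=\frac{K_2}{K_1}\int(1+e^{\alpha w})\,G(dw).$$

When (2.1) is extended to all high levels, $\chi$ is the mean number of batch-mates within a factor $e^L$ of a large value. The two terms count larger and smaller batch-mates. For example, $\chi=d-1$ if all batches consist of $d$ values whose ratios are below $e^L$. Define

$$\Xi=\delta\sum_{\text{linked}}\frac{1+e^{-\hat\theta w}}{\hat A_j(\hat\theta)},\qquad \hat M(x)=\frac{\chi\hat\gamma}{\Xi}\Big(\frac xt\Big)^{-1/\hat\gamma}.$$

Let $m$ be the number of lost values above $t$. We estimate it by $\hat m$, defined as $\hat M(t)$ minus the number of recorded values above $t$. For $0<r\le M(t)$, the level $x_r$ with $M(x_r)=r$ is estimated by $\hat x_r=t\{\hat M(t)/r\}^{\hat\gamma}$.

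**Theorem 3.** *Assume (A1)–(A3) with $d,H,L$ fixed, $\eta=1$ and $\chi$ known, and let the bound in (A1) hold for all $u\ge0$. Suppose that $\varepsilon_n=b+J^{-1}+k^{-1/2}\to0$ and $J/k\to0$. Then*

$$\frac{\hat M(t)}{M(t)}=1+O_P(\varepsilon_n),\qquad \hat m-m=O_P\{M(t)\varepsilon_n\},\qquad \log\frac{\hat x_r}{x_r}=O_P\Big\{\Big(1+\log\frac{M(t)}r\Big)\varepsilon_n\Big\}.$$

*If $\limsup\bar\pi<1$, then $\hat m/m=1+O_P(\varepsilon_n)$.*

If only an upper bound for $\chi$ is available, inserting it gives upper bounds for $M(t)$, $m$ and $x_r$, up to the stated errors.

### 2.4. The optimal rate and the limits of identification

Fix $\alpha_0,\rho>0$, $\kappa\ge0$ and $d\ge2$. Let $\mathcal P_n$ be the class of batch laws and recording probabilities that satisfy (A1)–(A3) at every $t\ge1$, with $\eta=1$, one index $\alpha\le\alpha_0$, and

$$b=Ht^{-\rho},\qquad K_1,K_2\in[H^{-1}nt^{-\alpha},\,Hnt^{-\alpha}],\qquad \bar\pi\ge H^{-1}t^{-\kappa}\ \text{ for }t\le n^H .$$

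Put $r_n=n^{-\rho/(\alpha_0+2\kappa+2\rho)}$.

**Theorem 4.** *Let $H$ be sufficiently large, depending on $\alpha_0,\rho,\kappa,L$.*

*(a) With $t=r_n^{-1/\rho}$ and $J=\lceil1/r_n\rceil$,*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P_n}P(|\hat\theta-\alpha|>Cr_n)=0 .$$

*(b) There is $c>0$ such that, for all large $n$, every estimator $\check\alpha$ satisfies*

$$\sup_{\mathcal P_n}P(|\check\alpha-\alpha|\ge cr_n)\ge1/4 .$$

*This remains true if $n$ is known, $\pi$ is non-increasing and $G$ is known to be uniform.*

If $\pi(x)=x^{-\kappa}$ were known, one could estimate the index $\alpha+\kappa$ of the recorded values, and $\kappa$ would appear once in the exponent. Its second appearance is the price of not knowing $\pi$.

The next result shows that neither tail dependence nor the alternative in (A3) can simply be dropped.

**Proposition 5.** *(a) Let $0<\theta<\alpha^*$. For each $\alpha\in[\theta,\alpha^*]$ there is a model with $d=2$ and $\pi(x)=x^{-(\alpha^*-\alpha)}$, $x\ge1$, in which (2.1) holds exactly and $\alpha(2-1/\eta)=\theta$. These models can be chosen so that the recorded data have the same law for all $\alpha$. There are also models with $d=1$, these indices and these recording probabilities that share one law of the recorded data.*

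*(b) Remove from (A3) both the monotonicity of $\pi_t$ and the requirement that $G$ have a density. For $H$ large there is $c>0$ such that, for every $n$ and every estimator, $\sup P(|\check\alpha-\alpha|\ge c)\ge1/2$. The supremum is over models satisfying the remaining conditions with $d=2$, $t=1$, $\eta=1$, $b=0$ and $k=n$.*

By (a), $\theta$ is the best possible lower bound for $\alpha$. Part (a) also shows that tail dependence before the losses cannot be tested from batches of size two. It has to be justified by the application.

### 2.5. Threshold selection

Because the losses cause no bias, the threshold can be chosen by Lepski's method [14], in the form of intersecting intervals [10].

Let $z$ be the logarithm of the total number of recorded values. At the threshold $t_i=e^{iL}$, $i\ge0$, let $N^{(i)}$ be the number of linked pairs. Call $i$ *admissible* if $N^{(i)}\ge z^4$. For admissible $i$, compute $\hat\theta_i$ with $J$ the smallest power of two not below $\sqrt{N^{(i)}}$, and form the interval

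$$\mathcal I_i=\big[\hat\theta_i-z/\sqrt{N^{(i)}},\ \hat\theta_i+z/\sqrt{N^{(i)}}\big].$$

Intersect these intervals from the highest admissible threshold downwards. Let $\tilde\alpha$ be the midpoint of the last non-empty intersection, or 1 if the construction is undefined.

**Theorem 6.** *There is a constant $C$, depending only on $L$ and the parameters of $\mathcal P_n$, such that*

$$\sup_{\mathcal P_n}P\Big\{|\tilde\alpha-\alpha|>C\Big(\frac{\log^2n}n\Big)^{\rho/(\alpha+2\kappa+2\rho)}\Big\}\to0 .$$

The procedure uses none of $n,d,H,\alpha_0,\rho,\kappa$.

## 3. Examples

### 3.1. Regularly varying batches

Let a batch be a multivariate regularly varying vector with index $\alpha$ and a fixed law. Suppose that the sum $f$ of its marginal densities satisfies the von Mises condition $xf(x)/\int_x^\infty f\to\alpha$. Suppose also that the limit measure gives positive mass to pairs of coordinates with ratio in $[1,e^L)$, and no mass to the ratio $e^L$.

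Then (A1) holds with $b\to0$ as $t\to\infty$. The measure $\Lambda/K_1$ converges weakly, and by homogeneity its limit is a multiple of $e^{-\alpha s}ds\,G(dw)$. The convergence is uniform over the functions in (M), because the functions $\psi$ form a compact set in the supremum norm and $s$ and $s+w$ have no atoms in the limit.

Condition (A2) holds for every positive non-increasing $\pi$ with $\liminf_{x\to\infty}\pi(2x)/\pi(x)>0$. For all such $\pi$, Theorem 1 shows that $\hat\gamma$ is consistent when $t,k,J\to\infty$ and $J/k\to0$. No second-order condition is needed for this.

### 3.2. A common heavy-tailed factor

Let a batch be $(ZW_1,\dots,ZW_d)$, where $P(Z>x)=x^{-\alpha}$ for $x\ge1$. The positive vector $W$ is independent of $Z$ and satisfies $EW_i^{\alpha+\rho}<\infty$. Suppose that some $|\log(W_i/W_{i'})|$, $i\neq i'$, is below $L$ with positive probability. Conditioning on $W$ gives (2.1) with $\eta=1$ and

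$$K_1=n\alpha t^{-\alpha}\sum_iEW_i^\alpha,\qquad K_2G(dw)=n\alpha t^{-\alpha}\sum_{i<i'}E\big[(W_i\wedge W_{i'})^\alpha;\ |\log(W_i/W_{i'})|\in dw\big].$$

The relative errors, uniform for $\lambda$ and in total variation for $\Lambda$, are at most a multiple of $\sum_iE[W_i^\alpha;W_i>t]=O(t^{-\rho})$.

Take $\pi(x)=x^{-\kappa}$ for $x\ge1$, with $\kappa>0$. The recorded values have extreme value index $1/(\alpha+\kappa)$, and the fraction of values above $t$ that is lost tends to one. Nevertheless, under the rate conditions of Theorem 2,

$$\sqrt{Nv}\,(\hat\theta-\alpha)\to_d\mathcal N(0,1).$$

Here $N=\sum_jN_j$, and $v$ is the variance of the exponential law with rate $\alpha+2\kappa$ conditioned on $[0,L)$.

## 4. Conclusion

An independent sample cannot distinguish size-dependent losses from a lighter tail. Under (A1)–(A3), tail dependence within batches makes the distinction possible, even if no part of the tail is complete. The pairwise estimator attains the minimax rate over $\mathcal P_n$, which is the complete-data rate when the recording probability is bounded away from zero.

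The method needs batch labels, so it does not apply to a pooled list of carat sizes such as the one analysed in [3]. It does not cover mechanisms that remove a whole batch because that batch is large. Its finite-sample performance has not been studied here.

## Appendix A: Proof of Theorems

Until the proof of Theorem 4, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,H,L$. We may assume that $b$, $1/J$ and $1/k$ are small. We may also assume that $J\le k$, since Theorem 1 is trivial otherwise.

Put $p=\pi_t\lambda$, $k_1=K_1\bar\pi$ and $\mu_j=EN_j$. Conditions (A1)–(A3) and $\int\lambda\le nd$ give

$$p\asymp k_1\ \text{on }[0,2L],\qquad \sum_j\mu_j\asymp k,\qquad J\le k\lesssim\bar\pi k_1\le k_1\lesssim n .$$

The batches are independent and each has fewer than $d^2$ pairs. Hence, for bounded $\varphi$,

$$\operatorname{Var}\sum_{\text{linked}}\varphi\lesssim E\sum_{\text{linked}}\varphi^2. \tag{A.1}$$

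In particular $\operatorname{Var}N_j\lesssim\mu_j$. With $\|\cdot\|_2$ the $L^2(P)$ norm, Cauchy–Schwarz gives

$$\sum_j\|N_j-\mu_j\|_2\lesssim\sqrt{Jk},\qquad \sum_j\|N_j\|_2\lesssim k. \tag{A.2}$$

For $|\varphi|\lesssim1$, let $B_j(\varphi)$ be the sum of $\varphi$ over the unlinked pairs in $S_j$. Let $Y_{ij}(\varphi)$ be the part of this sum that involves batch $i$, and $\bar Y_{ij}(\varphi)$ its conditional expectation given the recorded batch $i$. Let $n_i$ be the number of recorded values of batch $i$ in the window, so that $\sum_iEn_i^2\lesssim k_1$.

**Lemma 7.** *We have $EB_j(\varphi)=(1-1/n)\int_{S_j}\varphi\,p(s)p(s+w)\,ds\,dw$ and*

$$B_j-EB_j=\sum_i(\bar Y_{ij}-E\bar Y_{ij})+D_j,$$

*where*

$$|\bar Y_{ij}|\lesssim k_1\delta\,n_i,\qquad ED_j^2+\sum_iE(Y_{ij}-\bar Y_{ij})^2\lesssim k_1^2\delta .$$

*Consequently,*

$$\operatorname{Var}B_j+\sum_iEY_{ij}^2\lesssim(k_1^2\delta)^2/k_1. \tag{A.3}$$

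*Proof.* Write $\xi_i$ for the recorded batch $i$ on the scale $u$. Then $B_j=\sum_{i<i'}\Psi(\xi_i,\xi_{i'})$, where

$$\Psi(\xi,\xi')=\sum_{u\in\xi}\sum_{u'\in\xi'}(\varphi1_{S_j})(u\wedge u',|u-u'|).$$

Each $\xi_i$ has intensity $p/n$. This gives the mean, and

$$\bar Y_{ij}=(1-1/n)\sum_{u\in\xi_i}\int(\varphi1_{S_j})(u\wedge u',|u-u'|)\,p(u')\,du' .$$

The integral is over a set of length at most $2\delta$, and it vanishes for $u$ outside the window. This bounds $\bar Y_{ij}$.

The stated expansion of $B_j$ is its Hoeffding decomposition, so $ED_j^2\le\binom n2E\Psi^2$. Given $\xi_i$, the sum $Y_{ij}$ has independent terms, so $\sum_iE(Y_{ij}-\bar Y_{ij})^2\le n^2E\Psi^2$. Since $\Psi$ has at most $d^2$ terms, $n^2E\Psi^2\lesssim k_1^2\delta$. Finally, (A.3) follows from these bounds and $k_1\delta\gtrsim1$. □

Define

$$\nu(s,w)=\bar\pi^{-2}e^{-\alpha s/\eta-\alpha w}\pi_t(s)\pi_t(s+w)\asymp1 .$$

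By (2.2), (A1) and $1/n\lesssim\delta$,

$$\begin{aligned}(1-1/n)e^{\theta s}p(s)p(s+w)&=k_1^2\,\nu(s,w)\{1+O(b+\delta)\},\\ \pi_t(s)\pi_t(s+w)\Lambda_0(ds,dw)&=k\,\nu(s,w)\,ds\,e^{\alpha w}G(dw).\end{aligned} \tag{A.4}$$

Put $A_j=E\hat A_j(\theta)$ and $\omega_j=A_j/(k_1^2\delta)\asymp1$. Let $Q_j$ be the probability measure on $S_j$ with density proportional to the first expression in (A.4). Let $\bar s_j$ and $v_j$ be the mean and variance of $s$ under $Q_j$. This measure is comparable to the uniform law, so $v_j\asymp1$. Put $y_j=(\bar s_j,v_j,\omega_j)$ and $G_j=\int_{\Delta_j}e^{\alpha w}G(dw)$.

**Lemma 8.** *Let $\Phi(s,w,y)$ be bounded and Lipschitz, with constants $O(1)$, for $(s,w)\in\mathcal R$ and $y=(\bar s,v,\omega)$ with $\bar s,v=O(1)$ and $\omega\asymp1$. Then*

$$E\sum_{\text{linked}}\Phi(s,w,y_j)=k\sum_jG_j\omega_j\int\Phi(s,w,y_j)\,dQ_j+O\{k(b+\delta)\}.$$

*Proof.* The left side is $\int\Phi\,\pi_t(s)\pi_t(s+w)\,d\Lambda$.

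Assume (S), and let $g$ be the density of $G$. Replacing $\Lambda$ by $\Lambda_0$ costs $O(kb)$. The function $e^{\alpha w}g(w)$ has variation $O(1)$. Replacing it on each $\Delta_j$ by its average $G_j/\delta$ changes it by $O(\delta)$ in $L^1$, and so costs $O(k\delta)$. What remains is $k\sum_j(G_j/\delta)\int_{S_j}\Phi\,\nu\,ds\,dw$. By (A.4), on $S_j$ we have

$$\nu\,ds\,dw=\{1+O(b+\delta)\}\,\delta\omega_j\,dQ_j. \tag{A.5}$$

Since $\sum_jG_j\lesssim1$, the claim follows.

Assume (M). Monotonicity gives $\int_0^L|\pi_t(s+w)-\pi_t(s+w')|\,ds\le\bar\pi|w-w'|$. Hence $w\mapsto\nu(\cdot,w)$ is Lipschitz into $L^1[0,L)$. Let $y(w)$ consist of the mean and variance of the normalized density $\nu(\cdot,w)$, together with its total mass. Then $y(w)$ is Lipschitz, and (A.5) gives $y_j=y(w)+O(b+\delta)$ for $w\in\Delta_j$. We may therefore replace $\Phi(s,w,y_j)$ by the Lipschitz function $\Phi(s,w,y(w))$, at cost $O\{k(b+\delta)\}$.

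Next, $\pi_t=\int_0^{\bar\pi}1\{\pi_t>x\}\,dx$, and each set $\{\pi_t>x\}$ is an initial segment of $[0,2L]$. The bound in (M) extends to strict inequalities by taking limits. Thus replacing $\Lambda$ by $\Lambda_0$ costs $O(bK_2\bar\pi^2)=O(kb)$. What remains is

$$k\int\Big\{\int_0^L\Phi(s,w,y(w))\,\nu(s,w)\,ds\Big\}e^{\alpha w}G(dw).$$

The inner integral is Lipschitz in $w$, so on $\Delta_j$ it is within $O(\delta)$ of its average. By (A.5), that average is $\omega_j\int\Phi(s,w,y_j)\,dQ_j+O(b+\delta)$. □

**Proof of Theorem 1.** Write $\hat A_j=\hat A_j(\theta)$. For a small constant $c_0$, let $\mathcal E$ be the event that $\sum_jN_j\ge\frac12\sum_j\mu_j$ and

$$|B_j(s^re^{\theta s})-EB_j(s^re^{\theta s})|\le c_0k_1^2\delta\qquad(j\le J,\ r=0,1,2).$$

By (A.1), (A.3) and Chebyshev's inequality, $P(\mathcal E^c)\lesssim J/k$. If $c_0$ is small enough, then $\hat A_j\ge A_j/2$ and $\hat v_j(\theta)\ge v_j/2$ on $\mathcal E$.

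Changing $\theta$ to $a$ multiplies each normalized weight by a factor between $e^{-L|a-\theta|}$ and $e^{L|a-\theta|}$. A variance is a minimal mean squared deviation, so

$$|\log\{\hat v_j(a)/\hat v_j(\theta)\}|\le L|a-\theta|. \tag{A.6}$$

On $\mathcal E$, therefore, $l$ is strictly concave and $-l''(a)\gtrsim k$ for $|a-\theta|\le1$.

We now expand the score. Apply Lemma 7 to $\varphi_j=(s-\bar s_j)e^{\theta s}$, and put $Z_j=B_j(\varphi_j)$. Then $EZ_j=0$, $E\bar Y_{ij}=0$ and $\hat s_j(\theta)-\bar s_j=Z_j/\hat A_j$. Hence

$$l'(\theta)=\sum_iT_i-R,\qquad T_i=\sum_{\text{linked, in batch }i}(s-\bar s_j)-\sum_j\frac{\mu_j}{A_j}\bar Y_{ij}(\varphi_j), \tag{A.7}$$

where

$$R=\sum_j(N_j-\mu_j)\frac{Z_j}{\hat A_j}+\sum_j\mu_jZ_j\Big(\frac1{\hat A_j}-\frac1{A_j}\Big)+\sum_j\frac{\mu_j}{A_j}D_j .$$

Apply Cauchy–Schwarz to each term, using (A.2) and Lemma 7. This gives

$$E|R|1_{\mathcal E}\lesssim\sqrt{Jk/k_1}+k/k_1+k\sqrt J/k_1\lesssim\sqrt J. \tag{A.8}$$

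The $T_i$ are independent and identically distributed. By Lemma 7, the second sum in $T_i$ is $O(n_ik/k_1)$. Its second moments therefore add up to $O(k^2/k_1)=O(k\bar\pi)$. It follows that $|T_i|\lesssim1$ and $\sum_iET_i^2\lesssim k$. Lemma 8 with $\Phi=s-\bar s$ gives

$$\sum_iET_i=O\{k(b+\delta)\}. \tag{A.9}$$

By the inequalities of Chebyshev and Markov, $\mathcal E$ occurs and $|l'(\theta)|\lesssim k(b+\delta)+z\sqrt k$, except with probability of order

$$J/k+z^{-2}+z^{-1}\sqrt{J/k}\lesssim z^{-2}+J/k .$$

If $c$ is small enough, the lower bound on $-l''$ forces $l'$ to vanish within distance $O(b+\delta+z/\sqrt k)$ of $\theta$. This root is the unique maximizer. □

**Proof of Theorem 2.** Put $I=\sum_j\mu_jv_j\asymp k$, $T=\sum_iT_i$ and $\sigma_n^2=I^{-2}\operatorname{Var}T=O(1/k)$.

Since $J/k\to0$, (A.3) and a union bound show that $\hat A_j/A_j-1$, $\hat s_j(\theta)-\bar s_j$ and $\hat v_j(\theta)-v_j$ are $o_P(1)$, uniformly in $j$. By Theorem 1 and the bound on the weights used for (A.6), this remains true at every point between $\theta$ and $\hat\theta$. By (A.1), $\sum_jN_jv_j=I+O_P(\sqrt k)$. Thus $-l''=I\{1+o_P(1)\}$ on that segment. Now (A.7)–(A.9) give

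$$\hat\theta-\theta=(T-ET)/I+o_P(k^{-1/2}).$$

The $T_i$ are bounded. Lindeberg's theorem therefore gives $(\hat\theta-\theta)/\sigma_n\to_d\mathcal N(0,1)$ if $\liminf k\sigma_n^2>0$.

For the variance estimator, let $|\cdot|$ denote the Euclidean norm over the batch index. We pass from $(\hat T_i)$ to $(T_i)$ in three steps.

1. Replace $\hat\theta,\hat s_j(\hat\theta),\hat A_j(\hat\theta)$ by $\theta,\bar s_j,A_j$. The change has norm at most
$$o_P(1)\Big\{\Big(\sum_jN_j\Big)^{1/2}+\sum_jN_j|Y_{\cdot j}(1)|/A_j\Big\}.$$
By (A.2) and (A.3), the expression in braces has mean $O(\sqrt k+k/\sqrt{k_1})=O(\sqrt k)$.
2. Replace $N_j$ by $\mu_j$. By the same bounds, the change has expected norm $O(\sqrt{Jk/k_1})=o(\sqrt k)$.
3. Replace $Y_{ij}(\varphi_j)$ by $\bar Y_{ij}(\varphi_j)$. By Lemma 7, the change has expected norm $O(k\sqrt J/k_1)=o(\sqrt k)$.

Hence $\sum_i\hat T_i^2=\sum_iT_i^2+o_P(k)$. The last sum has variance $O(k)$ and, by (A.9), mean $\operatorname{Var}T+o(k)$. This proves that $k(\hat\sigma^2-\sigma_n^2)\to0$ in probability.

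Lemma 8 with $\Phi=(s-\bar s)^2-v$ gives

$$E\sum_{\text{linked}}(s-\bar s_j)^2=I+o(k). \tag{A.10}$$

Given the complete batch, $T_i$ is a quadratic polynomial in independent recording indicators. Its conditional variance is at least that of its second-order orthogonal component. The latter is the sum, over the pairs of the batch in $\mathcal R$, of

$$(s-\bar s_j)^2\,\pi_t(s)\{1-\pi_t(s)\}\,\pi_t(s+w)\{1-\pi_t(s+w)\}.$$

Thus $\operatorname{Var}T\ge(1-\bar\pi)^2\{I+o(k)\}$, which proves non-degeneracy when $\limsup\bar\pi<1$.

Finally, let $\bar\pi\to0$. The second sums in the $T_i$ have total second moment $o(k)$. Two distinct linked pairs in one batch require at least three recorded values in the window, so their products contribute $O(K_2\bar\pi^3)=o(k)$. By (A.10), $\operatorname{Var}T=I+o(k)$, and hence $\sigma_n^2\sim1/I$. □

**Proof of Theorem 3.** Here $\theta=\alpha$, and $\hat\theta-\alpha=O_P(\varepsilon_n)$ by Theorem 1. Since $|\log\{\hat A_j(\hat\theta)/\hat A_j\}|\le L|\hat\theta-\alpha|$, replacing $\hat\theta$ by $\alpha$ multiplies $\Xi$ by $1+O_P(\varepsilon_n)$. Next replace $\hat A_j$ by $A_j$. On $\mathcal E$, by (A.2) and (A.3), this changes $k_1^2\Xi$ by an amount with expected absolute value $O(k/\sqrt{k_1})$.

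The resulting expression is $\sum_{\text{linked}}(1+e^{-\alpha w})/\omega_j$. By Lemma 8 and (A.1), it equals

$$k\int(1+e^{\alpha w})\,G(dw)+O_P(k\varepsilon_n).$$

Since $k/k_1^2=K_2/K_1^2$, we obtain $\Xi=(\chi/K_1)\{1+O_P(\varepsilon_n)\}$.

Integrating (A1) gives $M(x)=\gamma K_1(x/t)^{-\alpha}\{1+O(b)\}$, uniformly in $x\ge t$. This proves the claim for $\hat M(t)$. It also gives $\log(x_r/t)=\gamma\log\{M(t)/r\}+O(b)$, and hence the claim for $\hat x_r$.

The number of values above $t$, recorded or not, has mean $M(t)$ and variance at most $dM(t)$. The difference between $\hat M(t)$ and this number is $\hat m-m$. Since $k\lesssim M(t)$, the bound for $\hat m-m$ follows. If $\limsup\bar\pi<1$, then $Em$ is at least a positive multiple of $M(t)$, while $\operatorname{Var}m\le dM(t)$. This gives the last claim. □

**Proof of Theorem 4.** From now on, constants may also depend on $\alpha_0,\rho,\kappa$.

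(a) We have $t\le n^H$, $b=Hr_n$ and $k\ge H^{-3}nt^{-\alpha_0-2\kappa}=H^{-3}r_n^{-2}$. Thus $J/k\to0$ uniformly, and Theorem 1 applies.

(b) We perturb the index above a high level, as in [11], and let $\pi$ hide the perturbation. Work on the scale $u=\log x\ge0$, and regard $\pi$ as a function of $u$.

A batch of at most two values can be specified by its intensity $f(u)$ and its pair density $q(s,w)$, where $s\ge0$ and $0\le w<L$. Put

$$q^*(u)=\int_0^L\{q(u,w)+q(u-w,w)\}\,dw,$$

with $q=0$ for $s<0$. Single values then have density $f-q^*$, and the batch is empty with probability $1-\int f+\iint q$. This defines a law whenever $q^*\le f$ and $\int f\le1$. The recorded batch has the same form, with $\pi f$ and $\pi(s)\pi(s+w)q(s,w)$ in place of $f$ and $q$.

For large $\tau$ and $h\in\{0,e^{-\rho\tau}\}$, put $\phi_h(u)=e^{h(u-\tau)_+}$ and

$$f_h(u)=\frac{\alpha_0}2e^{-\alpha_0u}\phi_h(u),\qquad q_h(s,w)=\frac{f_h(s)}{2L(1+e^{\alpha_0L})},\qquad \pi_h(u)=\frac{e^{-\kappa u}}{\phi_h(u)} .$$

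Then $q_h^*\le f_h/2$ and $\int f_h\le1$. We shall choose $\tau\asymp\log n$. Observe that

$$f_h(u)=\frac{\alpha_0}2e^{-h\tau}e^{-(\alpha_0-h)u}e^{h(\tau-u)_+},\qquad 0\le e^{h(\tau-u)_+}-1\le2h(\tau-u)_+\le\frac2\rho e^{-\rho u}.$$

The function $\pi_h$ is non-increasing and varies by a factor at most $e^{2L(\kappa+1)}$ over any window. It is at least $e^{-\kappa u}/2$ for $u\le H\log n$ and large $n$. So for large $H$ both models belong to $\mathcal P_n$, with index $\alpha_0-h$ and uniform $G$.

The recorded intensity is $\tilde f(u)=\frac{\alpha_0}2e^{-(\alpha_0+\kappa)u}$ in both models. The recorded pair densities satisfy $\tilde q_h(s,w)=\tilde q_0(s,w)/\phi_h(s+w)$. Therefore

$$|\tilde q_h-\tilde q_0|\le h(s+L-\tau)_+\,\tilde q_0,\qquad \tilde q_0\lesssim e^{-(\alpha_0+2\kappa)s}.$$

When $h=0$, recorded single values have density at least $\tilde f/2$, and the empty record has probability at least $1/2$. The contributions of pairs, single values and the empty record to the chi-square divergence of one recorded batch are thus at most constant multiples of

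$$h^2e^{-(\alpha_0+2\kappa)\tau},\qquad h^2e^{-(\alpha_0+3\kappa)\tau},\qquad h^2e^{-2(\alpha_0+2\kappa)\tau}.$$

Their sum is at most $C_0e^{-(\alpha_0+2\kappa+2\rho)\tau}$, with $C_0$ independent of $\tau$.

Choose $\tau$ so that this bound equals $(\log2)/n$. The chi-square divergence for $n$ batches is then at most 1, so the total variation distance is at most $1/2$. The two indices differ by $e^{-\rho\tau}\asymp r_n$. Every estimator therefore errs by at least half this amount, with probability at least $1/4$, in one of the two models. □

**Proof of Proposition 5.** (a) Use the construction above with $\kappa=\alpha^*-\alpha$ and

$$f(u)=\theta e^{-\alpha u},\qquad q(s,w)=c_1e^{-(2\alpha-\theta)s+\kappa w},\qquad c_1=\theta e^{-2\alpha^*L}/(2L).$$

Since $\theta\le\alpha\le\alpha^*$, we have $\int f\le1$ and $q^*\le f$. Relation (2.1) holds exactly, with $\alpha/\eta=2\alpha-\theta$. The recorded intensity is $\theta e^{-\alpha^*u}$, and the recorded pair density is $c_1e^{-(2\alpha^*-\theta)s}$. Neither depends on $\alpha$. For $d=1$, take $q=0$.

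(b) Let $h\in\{0,h_0\}$, with $h_0>0$ small and fixed. A batch consists of two equal values $e^u$, where $u\ge0$ has sub-probability density $e^{-(1+h)u}$, and is otherwise empty. Then $\alpha=1+h$, $G$ is the point mass at zero, and $K_2=n$ at $t=1$.

Set $\pi=0$ for $u>2L$, and divide $[0,2L]$ into equal cells. On a cell with midpoint $u_0$, let $\pi$ be a random constant with

$$E\pi=\tfrac12e^{hu_0},\qquad E\pi^2=\tfrac5{16}e^{hu_0},$$

independently over the cells. Take the symmetric two-point law with these moments. Its values are $1/4$ and $3/4$ when $h=0$, so they lie in $[1/8,1]$ when $h_0$ is small. Hence (A2) holds with $\bar\pi=1$.

Fix $n$ and let the cell width tend to zero. The probability that two batches share a cell tends to zero. Averaged over $\pi$, the data are therefore close in total variation to independent batches that each draw their own value of $\pi$. For such a batch, the densities of recording two values and one value converge uniformly on $[0,2L]$ to $\frac5{16}e^{-u}$ and $\frac38e^{-u}$, for both values of $h$. The total variation distance between the two averaged laws thus tends to zero. The claim follows with $c=h_0/2$. □

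**Proof of Theorem 6.** All statements are uniform over $\mathcal P_n$. Put $\zeta=\log n$ and $r_n^*=(\zeta^2/n)^{\rho/(\alpha+2\kappa+2\rho)}$. The number of recorded values is at most $dn$. By (A1) and (A2) at a fixed large threshold, it is at least a positive multiple of $n$ with probability tending to one. So $z/\zeta\to1$ in probability.

Let $b_i$ and $k_i$ be the values of $b$ and $k$ at $t_i$. Consecutive windows overlap, so $k_{i+1}\asymp k_i$. Also $k_i\lesssim nt_i^{-\alpha}$. For a small constant $\epsilon>0$, let $i_*$ be the smallest index such that

$$b_i\sqrt{k_i}\le\epsilon\zeta\quad\text{for all }i\ge i_* .$$

Since $k_0\gtrsim n$, we have $i_*\ge1$ for large $n$. Minimality then gives $\zeta/\sqrt{k_{i_*}}\lesssim b_{i_*}$.

If $t_{i_*}\le n^H$, the lower bound on $\bar\pi$ gives $t_{i_*}^{\alpha+2\kappa+2\rho}\gtrsim n/\zeta^2$. If $t_{i_*}>n^H$, the same bound holds because $\alpha\ge1/H$. Hence, with constants depending on $\epsilon$,

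$$\zeta/\sqrt{k_{i_*}}\lesssim b_{i_*}\lesssim r_n^*. \tag{A.11}$$

In particular, $k_{i_*}$ grows at least like a power of $n$, and $EN^{(i)}\asymp k_i$ for all $i\ge i_*$.

Let $\mathcal J=\{i\ge i_*:EN^{(i)}\ge\zeta^3\}$. This set has $O(\zeta)$ elements. The means $EN^{(i)}$ of the other indices $i\ge i_*$ add up to $O(\zeta^4)$. By (A.1) and Chebyshev's inequality, with probability tending to one, none of these other indices is admissible and $N^{(i)}/EN^{(i)}\in[1/2,3/2]$ for all $i\in\mathcal J$. With probability tending to one, $i_*$ is then admissible.

On this event, the number of strata used at each $i\in\mathcal J$ belongs to a deterministic set of $O(1)$ powers of two, all of order $\sqrt{k_i}$. Apply Theorem 1 to each of these choices, with $\epsilon\zeta$ in the role of $z$. The total failure probability is $O\{\zeta(\zeta^{-2}+\zeta^{-3/2})\}\to0$. Outside the failure event,

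$$|\hat\theta_i-\alpha|\le3C\epsilon\zeta/\sqrt{k_i}\qquad(i\in\mathcal J),$$

where $C$ is the constant of Theorem 1. For $\epsilon$ small enough, it follows that $\alpha\in\mathcal I_i$ for every admissible $i\ge i_*$. The intersection is therefore still non-empty when it reaches $i_*$, so $\tilde\alpha\in\mathcal I_{i_*}$. By (A.11),

$$|\tilde\alpha-\alpha|\le2z/\sqrt{N^{(i_*)}}\lesssim r_n^*. \qquad\square$$
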